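\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{enumerate}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assume}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\def \E {\mathbb{E}}
\def \R {\mathbb{R}}
\def \bF {\mathbb{F}}
\def \bG {\mathbb{G}}
\def \bH {\mathbb{H}}
\def \bS {\mathbb{S}}
\def \cF {\mathcal{F}}
\def \cG {\mathcal{G}}
\def \cB {\mathcal{B}}
\def \cE {\mathcal{E}}
\def \cT {\mathcal{T}}
\def \e {\varepsilon}
\def \one {\mathbf{1}}
\newcommand{\indep}{\perp \!\!\! \perp}

\title[Cournot-Nash Equilibrium with Nonlinear Price Impact]{Dynamic Cournot-Nash Equilibrium with Nonlinear Price Impact: Uniqueness without Monotonicity}
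\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a continuum of traders whose aggregate order flow moves the price of an asset. Backhoff-Veraguas and Zhang \cite{BZ} used such a game, with linear permanent impact, as an example of a dynamic Cournot-Nash problem without a potential. Observed impact follows a square-root law and decays slowly. The corresponding game is not potential, not Lasry-Lions monotone, not displacement monotone, and has no weak interaction regime.

We show that a one-sided order property of the impact, which we call \emph{resilience}, can replace all of these. It holds for every increasing impact function combined with every decreasing decay kernel. For three classes of populations, which include the usual linear-quadratic traders with arbitrary public and private signals, we prove existence and uniqueness of equilibrium for every horizon and every resilient impact, with a stability constant that does not depend on the impact. For completely monotone decay and in the absence of public noise, we allow arbitrarily heterogeneous convex costs known in advance. Under the square-root law we obtain convergence of open-loop $n$-player equilibria at rate $n^{-1/3}$. Counterexamples show that neither the decay of the kernel nor the restriction on the population can be dropped.
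\end{abstract}

\maketitle

\section{Introduction}

This paper is about uniqueness of equilibrium in large dynamic games that have no potential. In the dynamic Cournot-Nash games of Acciaio et al.\ \cite{ABJ}, a player learns her type gradually, acts without anticipating it, and pays a cost that depends on the distribution of everybody's actions. Backhoff-Veraguas and Zhang \cite{BZ} took up the non-potential case. They proved uniqueness under a Lasry-Lions monotonicity condition, and also when the best response map is a contraction. Their leading example is a liquidation game with linear permanent price impact, which they solve when transaction costs are large.

That example points to a general difficulty. Prices depend on past trades and not on future ones, and this asymmetry alone excludes a potential. If the impact is linear, one can often fall back on monotonicity. Measured impact, however, grows like the square root of the traded volume and then decays slowly \cite{BBDG,HMMW,Toth}. A standard model with both features (see \cite{ABDNT}) lets a buying rate $m$ displace the price at time $t$ by
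\begin{equation}\label{eq:sqrt}
P_t(m)=h\Big(\int_0^t (t-s)^{-\beta}m_s\,ds\Big),\qquad h(z)=\sgn(z)\sqrt{|z|},\quad 0<\beta<1 .
\end{equation}
This map is neither monotone nor Lipschitz, and no multiple of the identity makes it monotone, however short the horizon (Proposition \ref{prop:notmonotone}). Our aim is to show that the order of time, which destroys the potential, is itself a source of uniqueness.

Our results are organized as follows.

In Section \ref{sec:game} we set up the game in continuous time, with public and private information, and introduce \emph{resilience}. An impact is resilient if, of two order flows, the one whose lead in cumulative purchases is currently at a record produces the higher current price. This includes \eqref{eq:sqrt}, every increasing function of finitely many decaying propagators, and order books with nonlinear recovery.

Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}. It gives exactly one equilibrium for every resilient impact and every horizon, in each of three settings: identical traders with convex random costs; traders with private signals and common quadratic costs; and the traders of \cite{BZ} with private signals and an arbitrary distribution of cost coefficients. Approximate equilibria are close to the exact one, with a constant that does not depend on the impact. The key observation concerns the difference $u$ between the marginal values of inventory in two equilibria. Although $u$ is defined by looking into the future, resilience and an optional stopping argument give
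\[
u_t^+\le c\int_0^t u_s^-\,ds,\qquad u_t^-\le c\int_0^t u_s^+\,ds .
\]
So $u$ is controlled by its own past, and Gronwall's lemma applies as it would to an initial value problem.

In Section \ref{sec:hetero} we let all the convex cost functions vary across the population, provided they are known from the start and there is no public noise. For completely monotone kernels we again obtain a unique equilibrium (Theorem \ref{thm:hetero}). The argument is now an $L^1$ estimate, whose constant depends neither on the population nor on the impact function.

In Section \ref{sec:application} we apply these results to \eqref{eq:sqrt} and prove quantitative convergence of the $n$-player game. We also show that a kernel guarantees uniqueness, in a natural robust sense, if and only if it is nonincreasing. Finally, under \eqref{eq:sqrt} there can be several equilibria when cost coefficients are both private and revealed over time.

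\subsection{Related Literature}

The optimal transport approach to Cournot-Nash equilibria is due to Blanchet and Carlier \cite{BC14,BC16}, and was made dynamic in \cite{ABJ,BZ}. For mean field games on long horizons, uniqueness is usually derived from Lasry-Lions monotonicity \cite{LL} or from displacement monotonicity \cite{GMMZ}. Further monotonicity conditions were found by Graber and M\'esz\'aros \cite{GM} and by Graber and Matter \cite{GMa}. Order methods appear in submodular games \cite{DFFN}, where they give extremal equilibria rather than uniqueness.

Mean field liquidation games with linear impact are well understood. We refer to Cardaliaguet and Lehalle \cite{CL} and Fu et al.\ \cite{FGHP} for permanent impact, and to Fu et al.\ \cite{FHH} for trading constraints. Exponential decay is treated in Fu et al.\ \cite{FHX} and Neuman and Vo\ss\ \cite{NV}, and general nonnegative definite propagators in Abi Jaber et al.\ \cite{ANV}. Carmona and Lacker \cite{CaLa} prove existence for a permanent impact that is nonlinear in the trading rate. Nonlinear transient impact has mostly been studied for a single trader \cite{AFS,HMMW,PSS}. The work closest to ours is Abi Jaber et al.\ \cite{ABDNT}, which considers one trader in models such as \eqref{eq:sqrt} and obtains uniqueness under a monotonicity condition. We do not know of an earlier uniqueness theorem for a game with the impact \eqref{eq:sqrt}. Our traders are small, so we make no claim about the problem of a single large trader.

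Several tools are borrowed. The method of continuation for forward-backward equations comes from \cite{HP,Yong}, where the a priori estimate rests on a quadratic identity. That signs can replace monotonicity for scalar equations with Lipschitz coefficients is known from Ma et al.\ \cite{MWZZ}; see Hu et al.\ \cite{HRT} for path-dependent Lipschitz coefficients. Resilience is a version of the positive maximum principle for fractional derivatives. Section \ref{sec:hetero} combines the gross substitutes property \cite{ABH}, in the form of complete accretivity \cite{BeCr}, with an $L^1$ inequality from the theory of completely positive kernels \cite{CN,GLS}.

\vspace{10pt}

\noindent{\bf Notation.} We fix $T>0$, write $L^2=L^2(0,T)$, and denote by $|\cdot|_1$ and $|\cdot|_2$ the norms of $L^1(0,T)$ and $L^2$. We set $(G*m)_t=\int_0^tG(t-s)m_s\,ds$ and $\sgn(0)=0$. For integrable $G$, the operator $m\mapsto G*m$ is compact on $L^2$. All filtrations satisfy the usual conditions. Given a filtration $\bG$, let $\bH^2(\bG)$ be the space of progressively measurable processes with $\|y\|^2:=\E|y|_2^2<\infty$, and $\bS^2(\bG)$ the space of c\`adl\`ag adapted processes with $\|\ell\|_*^2:=\E\sup_t|\ell_t|^2<\infty$. We identify $\bH^2(\bG)$ with the square integrable $L^2$-valued random variables whose restriction to $[0,t]$ is $\cG_t$-measurable for each $t$. We use Schaefer's theorem in the following form: a continuous map $F$ of a Banach space into itself that sends bounded sets to relatively compact sets has a fixed point, provided the solutions of $m=sF(m)$, $s\in[0,1]$, form a bounded set.

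\section{Liquidation Games with Resilient Impact}\label{sec:game}

Let $\bF$ be the information of a representative trader and $\bF^0\subset\bF$ the public information, with $\cF^0_0$ trivial. We impose the causality condition
\begin{equation}\label{eq:causal}
\cF_t\underset{\cF^0_t}{\indep}\cF^0_T,\qquad t\in[0,T].
\end{equation}
Thus $\bF^0$-martingales are $\bF$-martingales, $\cF_0$ is independent of $\cF_T^0$, and for $y\in\bH^2(\bF)$ the population average $\bar y_t:=\E[y_t\,|\,\cF^0_T]=\E[y_t\,|\,\cF^0_t]$ belongs to $\bH^2(\bF^0)$.

The trader buys at rate $y\in\bH^2(\bF)$, so her inventory is $Q_t=Q_0+\int_0^ty_s\,ds$. If the price is displaced by $p\in\bH^2(\bF)$, she pays
\begin{equation}\label{eq:cost}
J(y;p):=\E\Big[\int_0^T\big((X_t+p_t)y_t+k_t(y_t)+\varphi_t(Q_t)\big)\,dt+\chi(Q_T)\Big].
\end{equation}
Here $X$ is the unaffected price net of her own valuation, $k$ is a transaction cost, and $\varphi,\chi$ penalize inventory. Her type is $(Q_0,X,k,\varphi,\chi)$. The following is assumed throughout.

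\begin{assume}\label{ass:cost}
There are constants $\kappa,\Lambda>0$ such that:
\begin{enumerate}[(i)]
\item $Q_0$ is square integrable and $\cF_0$-measurable, and $X\in\bH^2(\bF)$.
\item $k_t:\R\to[0,\infty]$ is a progressively measurable normal integrand, $k_t(0)=0$, and $y\mapsto k_t(y)-y^2/(2\kappa)$ is convex.
\item $\varphi_t,\chi:\R\to[0,\infty)$ are convex, vanish at $0$, and have $\Lambda$-Lipschitz derivatives. Moreover $\varphi$ is progressively measurable and $\chi$ is $\cF_T$-measurable.
\end{enumerate}
\end{assume}

Point (ii) allows for proportional costs and for constraints on the trading rate. We say that the costs are \emph{quadratic} if
\[
k_t(y)=\tfrac12K_ty^2,\qquad\varphi_t(Q)=\tfrac12B_tQ^2,\qquad\chi(Q)=\tfrac12AQ^2 .
\]
Let $\psi_t(z)$ be the minimizer of $y\mapsto k_t(y)-zy$. The function $\psi_t$ is nondecreasing, $\kappa$-Lipschitz, and vanishes at $0$.

\begin{lemma}\label{lem:foc}
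For each $p$ the functional $J(\cdot\,;p)$ has a unique minimizer $y$. It is characterized by
\begin{equation}\label{eq:foc}
y_t=\psi_t(\lambda_t-X_t-p_t),\qquad
\lambda_t=-\E\Big[\int_t^T\varphi_s'(Q_s)\,ds+\chi'(Q_T)\,\Big|\,\cF_t\Big].
\end{equation}
Moreover $J(z;p)\ge J(y;p)+\|z-y\|^2/(2\kappa)$ for all $z$, and $p\mapsto y$ is $\kappa$-Lipschitz.
\end{lemma}

\begin{proof}
The functional is proper, lower semicontinuous and $1/\kappa$-strongly convex on $\bH^2(\bF)$. This gives everything except \eqref{eq:foc}. The inventory penalties form a differentiable convex functional whose gradient at $y$ is $-\lambda$. Hence $y$ is optimal if and only if it minimizes $z\mapsto\E\int_0^T(k_t(z_t)-(\lambda_t-X_t-p_t)z_t)\,dt$, and this problem is solved pointwise.
\end{proof}

We call $D(p):=\bar y$ the \emph{demand} at $p$. Next we describe how the demand moves the price.

\begin{definition}\label{def:impact}
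Let $\bG$ be a filtration. A \emph{$\bG$-impact} is a map $P:\Omega\times L^2\to L^2$ such that:
\begin{enumerate}[(i)]
\item for each $t$, the restriction of $P(\omega,m)$ to $[0,t]$ is $\cG_t$-measurable in $\omega$, and depends on $m$ only through its restriction to $[0,t]$;
\item $P(\omega,\cdot)$ is continuous and sends bounded sets to relatively compact sets;
\item $|P(m)|\le\zeta+G_0*|m|$ for some $\zeta\in\bH^2(\bG)$ and some integrable function $G_0\geq0$.
\end{enumerate}
It is \emph{resilient} if for all $\omega$ and all $m,m'\in L^2$, with $v_t=\int_0^t(m_s-m_s')\,ds$,
\begin{equation}\label{eq:resilience}
P_t(m)\ge P_t(m')\quad\text{for a.e.\ $t$ such that }v_t=\max_{0\le s\le t}v_s .
\end{equation}
\end{definition}

\begin{definition}
Given an $\bF^0$-impact $P$, an \emph{equilibrium} is a process $y\in\bH^2(\bF)$ that minimizes $J(\cdot\,;P(\bar y))$.
\end{definition}

By Lemma \ref{lem:foc}, equilibria correspond one-to-one to the solutions $m\in\bH^2(\bF^0)$ of $m=D(P(m))$.

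\begin{remark}
For trivial $\bF^0$ this is the continuous-time version of the equilibrium in \cite{BZ}. A nontrivial $\bF^0$ lets all traders face the same price noise. The mixed strategies of \cite{BZ} are causal couplings, which amount to enlarging $\bF$ in a way that preserves martingales. The best response still satisfies \eqref{eq:foc} after such an enlargement, so mixing creates no further equilibria.
\end{remark}

Condition \eqref{eq:resilience} says that purchases raise the price, and that recent purchases count at least as much as old ones. It puts no bound on the size or the steepness of the impact.

\begin{Ex}\label{ex:impacts}
Let $G_1,\dots,G_j$ be nonnegative, nonincreasing and integrable on $(0,T]$. Let $h_t(\omega,z)$ be progressively measurable, continuous in $z\in\R^j$, nondecreasing in each coordinate, and such that $|h_t(z)|\le\zeta_t+C|z|$. Then
\[
P_t(m)=h_t\big((G_1*m)_t,\dots,(G_j*m)_t\big)
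\]
is a resilient impact. Points (i)--(iii) are clear. For \eqref{eq:resilience}, let $w\ge0$ be nondecreasing on $[0,t)$ with $\int_0^tw|m-m'|\,ds<\infty$. For $a>0$ the set $\{w>a\}$ is an interval with endpoints $s(a)$ and $t$, where $s(a)=t$ if the set is empty. By Fubini's theorem,
\begin{equation}\label{eq:layer}
\int_0^tw(s)(m_s-m_s')\,ds=\int_0^\infty\big(v_t-v_{s(a)}\big)\,da ,
\end{equation}
which is nonnegative when $v_t=\max_{s\le t}v_s$. It remains to take $w(s)=G_i(t-s)$.

Order books with nonlinear recovery, in the spirit of \cite{AFS,PSS}, are resilient too. Here $P_t(m)=h_t(Z_t)$, where $\dot Z=m-\varrho_t(Z)$, $Z_0=0$, and $\varrho_t$ is nondecreasing and uniformly Lipschitz with $\varrho_t(0)=0$. Indeed $Z_t-Z_t'$ has the form \eqref{eq:layer} with $w(s)=\exp(-\int_s^t\tilde\varrho)$, where $\tilde\varrho\ge0$ is a difference quotient of $\varrho$.
\end{Ex}

The role of resilience is easiest to see in the discrete-time game of \cite{BZ}.

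\begin{Ex}
In \cite[Section 4]{BZ} a trader sells $y_i$ shares at dates $i=1,\dots,N$ and minimizes the expectation of
\[
A\Big(Q_0-\sum_iy_i\Big)^2+K\sum_iy_i^2-\sum_iy_i\big(S_0+x_i-P_i(m)\big),\qquad m_i=\E y_i,
\]
with $P_i(m)=m_1+\dots+m_i$. Let $x$ be square integrable, and let $P_i$ be instead any continuous function of $m_1,\dots,m_i$ that satisfies \eqref{eq:resilience} at every date, with sums in place of integrals. Taking expectations in the first order conditions, equilibria correspond to the solutions of
\[
2Km_i+P_i(m)=\ell+S_0+\E x_i,\qquad \ell=2A\Big(Q_0-\sum_im_i\Big).
\]
Since $P_i$ is nondecreasing in $m_i$, the first equation determines $m=m(\ell)$ recursively and continuously. Let $\ell\le\ell'$. If the partial sums of $m(\ell)-m(\ell')$ became positive for the first time at date $i$, we would have $m_i(\ell)>m_i(\ell')$ and $P_i(m(\ell))\ge P_i(m(\ell'))$, contradicting the first equation. So $\sum_im_i(\ell)$ is nondecreasing in $\ell$, and the second equation has exactly one root. The equilibrium is therefore unique for all $K>0$, $A\ge0$ and $N$.
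\end{Ex}

With public noise the number $\ell$ becomes a stochastic process, and this shooting argument is no longer available. The next section supplies a substitute.

\section{Existence and Uniqueness by Fixed Point Iterations}\label{sec:main}

We first solve a scalar forward-backward system with memory, and then reduce the game to it.

\subsection{A forward-backward system}

Fix a filtration $\bG$ and a resilient $\bG$-impact $P$, and write $\E_t=\E[\,\cdot\,|\,\cG_t]$. We are given the following data:
\begin{itemize}
\item a progressively measurable, nondecreasing, $\kappa$-Lipschitz function $\Psi_t:\R\to\R$ with $\Psi(0)\in\bH^2(\bG)$;
\item nondecreasing $\Lambda_0$-Lipschitz functions $b_t,g:\R\to\R$, where $b$ is progressively measurable, $g$ is $\cG_T$-measurable, $b(0)\in\bH^2(\bG)$ and $\E g(0)^2<\infty$;
\item a measurable function $\mu:[0,T]\to[0,\Lambda_0]$.
\end{itemize}
For $(m,\ell)\in\bH^2(\bG)\times\bS^2(\bG)$ we put $q_t=\int_0^tm_s\,ds$ and define $\cB(m,\ell)\in\bS^2(\bG)$ by
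\[
\cB(m,\ell)_t:=\E_t\Big[\int_t^Tb_s(q_s)\,ds+g(q_T)+\int_0^T\mu_s\ell_s\,ds\Big].
\]
The system is
\begin{equation}\label{eq:system}
m=\Psi\big(\ell-P(m)\big),\qquad\ell+\cB(m,\ell)=0 .
\end{equation}
Given $\theta\in[0,1]$, the \emph{residuals} of a pair $(m,\ell)$ are
\[
r:=m-\Psi\big(\ell-P(m)\big),\qquad e:=\ell+\theta\,\cB(m,\ell).
\]
For a second pair $(m',\ell')$ we use primes, and we write $u=\ell-\ell'$ and $v=q-q'$. The first lemma is a statement about a fixed $\omega$.

\begin{lemma}\label{lem:forward}
For all $t\in[0,T]$,
\[
-\int_0^t\big(\kappa u_s^-+|r_s-r_s'|\big)\,ds\;\le\;v_t\;\le\;\int_0^t\big(\kappa u_s^++|r_s-r_s'|\big)\,ds .
\]
\end{lemma}

\begin{proof}
The function $v^*_t=\max_{s\le t}v_s$ is absolutely continuous, and locally constant on the open set $\{v<v^*\}$. Almost everywhere on $\{v=v^*\}$ it has the same derivative as $v$, and there $P(m)\ge P(m')$ by resilience. Hence, almost everywhere on this set,
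\[
\dot v^*=\Psi\big(\ell-P(m)\big)-\Psi\big(\ell'-P(m')\big)+r-r'\le\kappa u^++|r-r'| .
\]
Integrating gives the upper bound. Exchanging the two pairs gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:volterra}
For each $\ell\in\bS^2(\bG)$ the equation $m=\Psi(\ell-P(m))$ has a unique solution $m[\ell]\in\bH^2(\bG)$.
\end{lemma}

\begin{proof}
Fix $\omega$ outside a null set. The map $m\mapsto\Psi(\ell-P(m))$ is continuous on $L^2$ and sends bounded sets to relatively compact sets. If $m=s\Psi(\ell-P(m))$ with $s\in[0,1]$, then
\[
|m|\le|\Psi(0)|+\kappa\big(|\ell|+\zeta+G_0*|m|\big).
\]
Choose $a$ with $\kappa\int_0^T\exp(-at)G_0(t)\,dt\le1/2$. Multiplying by $\exp(-at)$ and using Young's inequality, we obtain
\begin{equation}\label{eq:growth}
|m|_2\le2\exp(aT)\big(|\Psi(0)|_2+\kappa|\ell|_2+\kappa|\zeta|_2\big).
\end{equation}
Schaefer's theorem provides a solution.

By Lemma \ref{lem:forward} the solution is unique on every interval $[0,t]$. Its restriction to $[0,t]$ is thus the only zero of a map on $\Omega\times L^2(0,t)$ that is $\cG_t$-measurable in the first variable and continuous in the second. So this restriction has a measurable graph, and it is $\cG_t$-measurable by the projection theorem. Square integrability follows from \eqref{eq:growth}.
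\end{proof}

The next estimate is the core of the paper. Set $c:=\Lambda_0(1+\kappa(1+T))$.

\begin{prop}\label{prop:key}
For every $\theta\in[0,1]$ and any two pairs,
\begin{align*}
\|\ell-\ell'\|_*&\le2\exp(cT)\big(2\|e-e'\|_*+\Lambda_0(1+T)\sqrt T\,\|r-r'\|\big),\\
\|q-q'\|_*&\le\kappa T\|\ell-\ell'\|_*+\sqrt T\,\|r-r'\| .
\end{align*}
\end{prop}

\begin{proof}
The second inequality follows from Lemma \ref{lem:forward}. For the first, put
\[
\epsilon=\sup_s|e_s-e_s'|,\qquad\rho=|r-r'|_1,\qquad U_t=\int_0^tu_s^-\,ds,
\]
and write $\Delta b_s=b_s(q_s)-b_s(q_s')$ and $\Delta g=g(q_T)-g(q_T')$. The process $Z=u-(e-e')$ satisfies
\begin{equation}\label{eq:Z}
Z_t=-\theta\,\E_t\Big[\int_t^T\Delta b_s\,ds+\Delta g+\int_0^T\mu_su_s\,ds\Big].
\end{equation}

\textit{Step 1:} Fix $t$ and consider the stopping time $\tau=\inf\{s\in[t,T]:u_s\le0\}\wedge T$. Since $u>0$ on $[t,\tau)$, we have $U_\tau=U_t$. Lemma \ref{lem:forward} gives $v_s^-\le\kappa U_t+\rho$ for all $s\le\tau$. As $b_s$ is nondecreasing and Lipschitz,
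\begin{equation}\label{eq:drift}
-\Delta b_s\le\Lambda_0v_s^-\le\Lambda_0(\kappa U_t+\rho),\qquad s\le\tau .
\end{equation}

\textit{Step 2:} We bound $Z_\tau$ from above. If $u_s\le0$ for some $s\in[t,T]$, then $u_\tau\le0$ by right continuity, and so $Z_\tau\le\epsilon$. Otherwise $\tau=T$ and $U_T=U_t$, and \eqref{eq:Z} gives
\[
Z_\tau=-\theta\Big(\Delta g+\int_0^T\mu_su_s\,ds\Big)\le\Lambda_0v_T^-+\Lambda_0U_T .
\]
In both cases
\begin{equation}\label{eq:exit}
Z_\tau\le\epsilon+\Lambda_0(\kappa U_t+\rho)+\Lambda_0U_t .
\end{equation}

\textit{Step 3:} By \eqref{eq:Z}, $Z-\theta\int_0^\cdot\Delta b_s\,ds$ is a square integrable martingale. Optional stopping yields $Z_t=\E_t[Z_\tau-\theta\int_t^\tau\Delta b_s\,ds]$. We insert \eqref{eq:drift} and \eqref{eq:exit}, and use that $U_t$ is $\cG_t$-measurable and $|e_t-e_t'|\le\E_t\epsilon$. This gives
\[
u_t\le N_t+c\int_0^tu_s^-\,ds,\qquad N_t:=\E_t\big[2\epsilon+\Lambda_0(1+T)\rho\big].
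\]
Exchanging the two pairs, $-u_t\le N_t+c\int_0^tu_s^+\,ds$. Hence $|u_t|\le N_t+c\int_0^t|u_s|\,ds$. By right continuity this holds almost surely for all $t$ at once. Gronwall's lemma gives $\sup_t|u_t|\le\exp(cT)\sup_tN_t$, and we conclude with Doob's inequality.
\end{proof}

No Lipschitz constant of $P$ has been used. To keep it that way, we run the method of continuation on the inventory penalties and leave the impact untouched.

\begin{prop}\label{prop:system}
The system \eqref{eq:system} has exactly one solution in $\bH^2(\bG)\times\bS^2(\bG)$.
\end{prop}

\begin{proof}
Define $\cT:\bS^2(\bG)\to\bS^2(\bG)$ by $\cT\ell=\cB(m[\ell],\ell)$. We must show that $I+\cT$ has exactly one zero. By Lemma \ref{lem:forward}, $|\cT\ell-\cT\ell'|_t\le cT\,\E_t\sup_s|u_s|$, so $\cT$ is $2cT$-Lipschitz. By Proposition \ref{prop:key}, each map $I+\theta\cT$ with $\theta\in[0,1]$ is injective, and its inverse is $4\exp(cT)$-Lipschitz on its range.

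Suppose that $I+\theta\cT$ is onto, which is the case for $\theta=0$. Let $0<\delta\le\exp(-cT)/(16cT)$. For every $e\in\bS^2(\bG)$ the map
\begin{equation}\label{eq:iteration}
\ell\mapsto(I+\theta\cT)^{-1}(e-\delta\,\cT\ell)
\end{equation}
is a contraction with constant $1/2$, and its fixed point solves $(I+(\theta+\delta)\cT)\ell=e$. After finitely many steps we reach $\theta=1$.
\end{proof}

\subsection{Equilibrium}

We can now treat the following populations.

\begin{assume}\label{ass:pop}
One of the following holds.
\begin{enumerate}[(a)]
\item The whole type $(Q_0,X,k,\varphi,\chi)$ is public, i.e.\ Assumption \ref{ass:cost} holds with $\bF^0$ in place of $\bF$.
\item The costs are quadratic, $K$ and $B$ are $\bF^0$-progressively measurable, and $A$ is $\cF^0_T$-measurable.
\item The costs are quadratic, $B=0$, $K$ is constant in time, and $(K,A)$ is $\cF_0$-measurable.
\end{enumerate}
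\end{assume}

In (b) and (c) there is no further condition on the signal $X$ or on the initial inventory. Case (b) contains the usual linear-quadratic traders. Case (c) is the cost of \cite{BZ}, with coefficients that may differ from one trader to another.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass:pop}, for every resilient $\bF^0$-impact $P$ the game has exactly one equilibrium. Its average $\hat m$ satisfies
\begin{equation}\label{eq:errorbound}
\Big\|\int_0^\cdot(m_s-\hat m_s)\,ds\Big\|_*\le C\,\big\|m-D(P(m))\big\|\qquad\text{for all }m\in\bH^2(\bF^0).
\end{equation}
The constant $C$ depends only on $T,\kappa,\Lambda$ and, in case (c), on the law of $(K,A)$. In particular it does not depend on $P$.
\end{thm}

\begin{proof}
We take $\bG=\bF^0$. Any $p\in\bH^2(\bF^0)$ can be viewed as a resilient impact that does not depend on $m$. In \textit{Steps 1} and \textit{2} we find data $(\Psi,b,g,\mu)$ with the following property:
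\begin{equation}\label{eq:aggregation}
\text{for every $p$, the solution $(m,\ell)$ of \eqref{eq:system} with $P\equiv p$ has $m=D(p)$.}
\end{equation}
In \textit{Step 3} we deduce the theorem.

\vspace{5pt}
\textit{Step 1:} In case (a) take
\[
\Psi_t(z)=\psi_t(z-X_t),\qquad b_t(q)=\varphi_t'(Q_0+q),\qquad g(q)=\chi'(Q_0+q),\qquad\mu=0 .
\]
By \eqref{eq:causal}, the solution $(m,\ell)$ satisfies \eqref{eq:foc} in the role of $(y,\lambda)$. So $m$ is the best response and $m=D(p)$.

In case (b) take
\begin{equation}\label{eq:datab}
\Psi_t(z)=\frac{z-\bar X_t}{K_t},\qquad b_t(q)=B_t(\E Q_0+q),\qquad g(q)=A(\E Q_0+q),\qquad\mu=0 .
\end{equation}
Now \eqref{eq:foc} is linear with public coefficients. Conditioning on $\cF^0_t$ shows that $(\bar y,\bar\lambda)$ solves \eqref{eq:system} with $P\equiv p$, and \eqref{eq:aggregation} follows from uniqueness.

\vspace{5pt}
\textit{Step 2:} Consider case (c). Put
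\[
M_t=\E\Big[\int_0^Tp_s\,ds\,\Big|\,\cF^0_t\Big],\qquad\gamma_t=\frac A{K+A(T-t)},\qquad\lambda^1_t=\int_{[0,t]}\gamma_s\,dM_s,
\]
with the convention $M_{0-}=0$. Then $\lambda^1$ is an $\bF$-martingale, and
\[
-\frac AK\int_0^T(\lambda^1_t-p_t)\,dt=\int_{[0,T]}\frac AK\big(1-(T-s)\gamma_s\big)\,dM_s=\lambda^1_T .
\]
Since \eqref{eq:foc} is linear, the best response to $p$ equals the best response to $0$ plus $(\lambda^1-p)/K$. Recall that $(K,A)$ is independent of $\cF^0_T$. With $\kappa_0=\E[1/K]\le\kappa$ and $\Gamma_t=\E[\gamma_t/K]/\kappa_0$, we get
\[
m:=D(p)=D(0)+\kappa_0(\ell-p),\qquad\ell_t:=\int_{[0,t]}\Gamma_s\,dM_s .
\]
We therefore take $\Psi_t(z)=D(0)_t+\kappa_0z$ and $b=0$. If $A=0$ almost surely, then $\ell=0$ and we take $g=0$, $\mu=0$. Otherwise $\Gamma$ is positive and $C^1$ on $[0,T]$, and integration by parts gives
\[
\int_0^Tp_t\,dt=\int_{[0,T]}\frac{d\ell_t}{\Gamma_t}=\frac{\ell_T}{\Gamma_T}+\int_0^T\frac{\dot\Gamma_t}{\Gamma_t^2}\,\ell_t\,dt .
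\]
Combining the last two displays, $\ell_T=-g(q_T)-\int_0^T\mu_t\ell_t\,dt$, where
\[
g(q)=\frac{\Gamma_T}{\kappa_0}\Big(q-\int_0^TD(0)_t\,dt\Big),\qquad\mu_t=\Gamma_T\Big(\frac{\dot\Gamma_t}{\Gamma_t^2}-1\Big).
\]
The function $\mu$ is continuous. Since $\dot\gamma=\gamma^2$, the difference $\dot\Gamma_t-\Gamma_t^2$ is the variance of $\gamma_t$ under the probability measure with density $1/(\kappa_0K)$. So $\mu\ge0$, as required. As $\ell$ is a martingale, $(m,\ell)$ solves \eqref{eq:system} with $P\equiv p$, and \eqref{eq:aggregation} holds.

\vspace{5pt}
\textit{Step 3:} Apply \eqref{eq:aggregation} with $p=P(m)$. It shows that $m=D(P(m))$ if and only if $(m,\ell)$ solves \eqref{eq:system} for some $\ell$. Existence and uniqueness now follow from Proposition \ref{prop:system}.

For \eqref{eq:errorbound}, let $m$ be arbitrary and let $(\tilde m,\ell)$ solve \eqref{eq:system} for the constant impact $p=P(m)$, so that $\tilde m=D(P(m))$. For the impact $P$ and $\theta=1$, the pair $(m,\ell)$ has residuals $r=m-\tilde m$ and $e=\cB(m,\ell)-\cB(\tilde m,\ell)$. Moreover $|e_t|\le\Lambda_0(1+T)\,\E_t|r|_1$. We compare $(m,\ell)$ with the solution of \eqref{eq:system} by means of Proposition \ref{prop:key} and Doob's inequality.
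\end{proof}

\begin{remark}
If $y$ is $\e$-optimal against $P(\bar y)$, then Lemma \ref{lem:foc} bounds the right side of \eqref{eq:errorbound}, for $m=\bar y$, by $C\sqrt{2\kappa\e}$. The proof is also constructive. The equilibrium is reached by nesting the fixed point iterations \eqref{eq:iteration}, and neither their contraction constant nor their number depends on $P$. One evaluation of $\cT$ consists of a forward Volterra equation and a conditional expectation.
\end{remark}

\section{Heterogeneous Costs in the Completely Monotone Case}\label{sec:hetero}

When traders have different non-quadratic costs, or different running penalties, we have no reduction of their demand to a scalar system. In this section we work with the demand directly. Recall that $G$ is completely monotone if $G(t)=\int_{[0,\infty)}\exp(-st)\,\sigma(ds)$ for all $t>0$ and some measure $\sigma\ge0$. Power laws and sums of exponentials, with or without a permanent part, are of this form.

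\begin{assume}\label{ass:hetero}
$ $
\begin{enumerate}[(i)]
\item $\bF^0$ is trivial and $k,\varphi,\chi$ are $\cF_0$-measurable. Either the costs are quadratic, or $X$ is $\cF_0$-measurable as well.
\item $P_t(m)=h_t((G*m)_t)$, where $h_t$ is as in Example \ref{ex:impacts} and strictly increasing, and $G$ is completely monotone, integrable near $0$, and not constant.
\end{enumerate}
\end{assume}

The first lemma says that shares bought at different dates are gross substitutes.

\begin{lemma}\label{lem:substitutes}
Under Assumption \ref{ass:hetero} (i), for all $p,\tilde p\in L^2$,
\[
\int_0^T\sgn(p_t-\tilde p_t)\big(D(p)_t-D(\tilde p)_t\big)\,dt\le0 .
\]
\end{lemma}

\begin{proof}
If the costs are quadratic, conditioning \eqref{eq:foc} on $\cF_0$ shows that $D$ is unchanged when $X_t$ is replaced by $\E[X_t\,|\,\cF_0]$. We may thus assume that the whole type is $\cF_0$-measurable. By Jensen's inequality the best response is then $\cF_0$-measurable too, and \eqref{eq:foc} gives $\dot\lambda_t=\varphi_t'(Q_t)$ and $\lambda_T=-\chi'(Q_T)$ pathwise.

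Let $\Delta$ denote the difference between the quantities associated with $p$ and with $\tilde p$, and let $\Theta(z)=\tanh(nz)$. Since $\psi_t$ is nondecreasing, $(\Delta\lambda-\Delta p)\Delta y\ge0$. Hence $\Theta(\Delta p)\Delta y\le\Theta(\Delta\lambda)\Delta y$. Integrating by parts and using $\Delta Q_0=0$,
\[
\int_0^T\Theta(\Delta p_t)\Delta y_t\,dt\le\Theta(\Delta\lambda_T)\Delta Q_T-\int_0^T\Theta'(\Delta\lambda_t)\,\Delta\dot\lambda_t\,\Delta Q_t\,dt .
\]
By convexity, $\Delta\lambda_T\Delta Q_T\le0$ and $\Delta\dot\lambda_t\Delta Q_t\ge0$, so the right side is nonpositive. Take expectations and let $n\to\infty$.
\end{proof}

The impact satisfies the opposite inequality. Results of this kind are classical for Volterra equations \cite{CN,GLS}, and we include a proof of the form we need.

\begin{lemma}\label{lem:kato}
Let $G$ be as in Assumption \ref{ass:hetero} (ii). Then $f\mapsto G*f$ is injective on $L^2$, and there is $c_G>0$, depending only on $G$ and $T$, such that
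\[
\int_0^T\sgn\big((G*f)_t\big)f_t\,dt\ge c_G\,|G*f|_1\qquad\text{for all }f\in L^2 .
\]
\end{lemma}

\begin{proof}
By \cite[Chapter 5, Theorem 5.4]{GLS}, for every nonzero, locally integrable, completely monotone $G$ there are a constant $\sigma_0\ge0$ and a locally integrable function $R(t)=\int_{[0,\infty)}\exp(-st)\,\sigma(ds)$, with $\sigma\ge0$, such that
\[
\sigma_0G+R*G=1\quad\text{on }(0,\infty).
\]
Since $G$ is not constant, $\sigma\ne0$, and so $c_G:=R(T)>0$. Extend $f$ by zero and put $Z=G*f$. Then $\sigma_0Z+R*Z=\int_0^\cdot f_s\,ds$, which proves injectivity.

Consider the smooth, nonnegative, nonincreasing kernels
\[
R_n(t)=\sigma_0n\exp(-nt)+\int_{[0,n]}\exp(-st)\,\sigma(ds),
\]
and let $f_n=(R_n*Z)'=R_n(0)Z+R_n'*Z$. As $R_n'\le0$, we have $\sgn(Z)f_n\ge(R_n*|Z|)'$. Therefore
\begin{equation}\label{eq:katon}
\int_0^T\sgn(Z)f_n\,dt\ge(R_n*|Z|)_T\ge R_n(T)\,|Z|_1 .
\end{equation}
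On the line $\operatorname{Re}z=1$, the Laplace transform of $f_n$ is that of $f$ multiplied by
\[
\Big(\frac{\sigma_0n}{n+z}+\int_{[0,n]}\frac{\sigma(ds)}{s+z}\Big)\Big/\Big(\sigma_0+\int_{[0,\infty)}\frac{\sigma(ds)}{s+z}\Big).
\]
This ratio tends to $1$. Its modulus is at most $2$, because $\sigma_0$ and all the numbers $1/(s+z)$ lie in one closed quadrant. By Plancherel's theorem, $f_n\to f$ in $L^2(0,T)$. Since $R_n(T)\to c_G$, we can pass to the limit in \eqref{eq:katon}.
\end{proof}

\begin{thm}\label{thm:hetero}
Under Assumption \ref{ass:hetero} the game has exactly one equilibrium. Its average $\hat m$ satisfies
\[
c_G\,|G*(m-\hat m)|_1\le|m-D(P(m))|_1\qquad\text{for all }m\in L^2 .
\]
\end{thm}

\begin{proof}
\textit{Step 1:} Let $m,m'\in L^2$ and $s\in[0,1]$. Since $h_t$ is strictly increasing, $P(m)-P(m')$ and $G*(m-m')$ have the same sign. We subtract $s$ times the inequality of Lemma \ref{lem:substitutes} from that of Lemma \ref{lem:kato} and obtain
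\begin{equation}\label{eq:L1}
c_G\,|G*(m-m')|_1\le\big|\big(m-sD(P(m))\big)-\big(m'-sD(P(m'))\big)\big|_1 .
\end{equation}
For $s=1$ this gives uniqueness, and also the stated bound once an equilibrium exists.

\vspace{5pt}
\textit{Step 2:} The map $D$ is Lipschitz, so $D\circ P$ is continuous and sends bounded sets to relatively compact sets. Suppose that $m=sD(P(m))$. Taking $m'=0$ in \eqref{eq:L1} gives $c_G|G*m|_1\le|D(P(0))|_1$, and the growth of $h$ gives $|m|_2\le C(1+|G*m|_2)$.

If there were such solutions $m_n$ with $|m_n|_2\to\infty$, then by compactness a subsequence of $G*m_n/|m_n|_2$ would converge in $L^2$. The limit would vanish by the first bound, and have norm at least $1/C$ by the second. So the solutions form a bounded set, and Schaefer's theorem yields an equilibrium.
\end{proof}

\section{Application to the Square-Root Law}\label{sec:application}

The impact \eqref{eq:sqrt} is covered by Example \ref{ex:impacts} and by Assumption \ref{ass:hetero} (ii). Hence:

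\begin{cor}
Let $P$ be given by \eqref{eq:sqrt}, with any $\beta\in(0,1)$ and any $T>0$. If the population satisfies Assumption \ref{ass:pop} or Assumption \ref{ass:hetero} (i), then there is exactly one equilibrium.
\end{cor}

Let us check that the usual criteria do not apply. The interaction in \eqref{eq:cost} is linear in $y$, so Lasry-Lions monotonicity means that $P$ is a monotone operator on $L^2$. For quadratic costs with bounded coefficients, displacement monotonicity requires that $P+CI$ be monotone for some finite $C$. The same would follow from any Lipschitz bound for $P$ on $L^2$.

\begin{prop}\label{prop:notmonotone}
The impact \eqref{eq:sqrt} is not the gradient of a function on $L^2$, and
\[
\inf_{m\ne m'}\frac{\int_0^T(P_t(m)-P_t(m'))(m_t-m_t')\,dt}{|m-m'|_2^2}=-\infty .
\]
\end{prop}

\begin{proof}
Suppose that $P=\nabla\cE$. By Definition \ref{def:impact} (i), $\cE(m)-\cE(m\one_{[T/2,T]})$ depends only on the restriction of $m$ to $[0,T/2]$. Then $P(m)=P(m\one_{[T/2,T]})$ on $[T/2,T]$, which is false.

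Write $G(t)=t^{-\beta}$. For every smooth $\iota$ with compact support in $(0,T)$, Abel's formula gives a bounded $m^0$ with $G*m^0=\iota$, namely
\begin{equation}\label{eq:abel}
m^0_t=\frac{\sin\pi\beta}\pi\int_0^t(t-s)^{\beta-1}\dot\iota_s\,ds .
\end{equation}
Choose $\iota$ supported in $(0,T/2)$ and equal to $1$ on an interval $W$. Let $f=\one_W-a\one_{[T/2,T]}$, with $a>0$ so small that $G*f\ge a$ on $[T/2,T]$. For $s>0$,
\[
\int_0^T\big(P_t(m^0+sf)-P_t(m^0)\big)\,sf_t\,dt\le\tfrac T4|G|_1s^2-\tfrac T2(as)^{3/2}.
\]
Divide by $s^2$ and let $s\to0$.
\end{proof}

\subsection{Finitely many traders}

We now let each of $n$ traders take her own impact into account. Consider a population as in Assumption \ref{ass:pop} (b), and let $\bG\supset\bF^0$ be a filtration that satisfies \eqref{eq:causal} in place of $\bF$. Trader $i$ has the coefficients $(K,B,A)$, a signal $X^i\in\bH^2(\bG)$, and a square integrable $\cG_0$-measurable inventory $Q^i_0$. We write $J^i$ for her cost \eqref{eq:cost}. A profile $y^1,\dots,y^n\in\bH^2(\bG)$ with average $m$ is an open-loop \emph{$\e$-Nash equilibrium} if
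\[
J^i(y^i;P(m))\le J^i\Big(z;P\Big(m+\frac{z-y^i}n\Big)\Big)+\e\qquad\text{for all $i$ and all }z\in\bH^2(\bG).
\]
Let $X^{(n)}$ and $Q_0^{(n)}$ be the averages of the $X^i$ and of the $Q^i_0$, and put
\[
\delta_n=\|X^{(n)}-\bar X\|+\E\big[(Q_0^{(n)}-\E Q_0)^2\big]^{1/2}.
\]
If the types are conditionally independent copies of the representative one, given $\cF^0_T$, then $\delta_n=O(n^{-1/2})$.

\begin{thm}\label{thm:nplayer}
Let $P$ be a resilient $\bF^0$-impact with $|P(m)-P(m')|_2\le H|m-m'|_2^\alpha$ for some constants $H$ and $\alpha\in(0,1)$. Suppose that $\|X^i\|$ and $\E(Q_0^i)^2$ are bounded uniformly in $i$ and $n$. Set $\e_n=n^{-2\alpha/(2-\alpha)}$. Then, with $C$ independent of $n$:
\begin{enumerate}[(i)]
\item there is a $C\e_n$-Nash equilibrium;
\item the average $m$ of every $\e$-Nash equilibrium with $\e\le1$ satisfies
\[
\Big\|\int_0^\cdot(m_s-\hat m_s)\,ds\Big\|_*\le C\big(\sqrt\e+\sqrt{\e_n}+\delta_n\big).
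\]
\end{enumerate}
\end{thm}

For \eqref{eq:sqrt} we have $|h(z)-h(z')|^2\le2|z-z'|$. The theorem thus applies with $\alpha=1/2$, and $\sqrt{\e_n}=n^{-1/3}$.

\begin{proof}
By Jensen's inequality, $\|P(m)-P(m')\|\le H\|m-m'\|^\alpha$.

\textit{Step 1:} Given $m\in\bH^2(\bG)$, let $z^i$ minimize $J^i(\cdot\,;P(m))$ over $\bH^2(\bG)$. Comparison with the zero strategy gives
\begin{equation}\label{eq:zi}
\|z^i\|\le C(1+\|P(m)\|)\le C(1+\|m\|^\alpha).
\end{equation}
Let $z^{(n)}$ be the average of the $z^i$, and $\ell$ the average of the associated processes $\lambda^i$ in \eqref{eq:foc}. By linearity, $(z^{(n)},\ell)$ solves \eqref{eq:system} in the filtration $\bG$, for the constant impact $p=P(m)$ and for the data \eqref{eq:datab} with $(X^{(n)},Q_0^{(n)})$ in place of $(\bar X,\E Q_0)$. We call these the empirical data.

\vspace{5pt}
\textit{Step 2:} To prove (i), let $m$ come from the solution of \eqref{eq:system} in $\bG$ with the impact $P$ and the empirical data. By Step 1 and uniqueness, $z^{(n)}=m$. Since $\alpha<1$, \eqref{eq:zi} gives $\|z^i\|\le C$. Suppose trader $i$ deviates from $z^i$ to $z$, and let $d=\|z-z^i\|$. By Lemma \ref{lem:foc} she gains at most
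\[
-\frac{d^2}{2\kappa}+H(C+d)\Big(\frac dn\Big)^\alpha ,
\]
and this is at most $C\e_n$ by Young's inequality.

\vspace{5pt}
\textit{Step 3:} To prove (ii), let $(y^i)$ be an $\e$-Nash equilibrium with average $m$, and put $d=\max_i\|y^i-z^i\|$. Testing the deviation $z^i$ and using Lemma \ref{lem:foc} and \eqref{eq:zi}, we get
\[
\frac{d^2}{2\kappa}\le\e+C(1+\|m\|^\alpha)\Big(\frac dn\Big)^\alpha,\qquad\text{whence}\qquad d\le C\sqrt\e+C(1+\|m\|^\alpha)\sqrt{\e_n}.
\]
Thus $\|m\|\le\|z^{(n)}\|+d\le C(1+\|m\|^\alpha)$. It follows that $\|m\|\le C$ and $d\le C(\sqrt\e+\sqrt{\e_n})$.

Now consider \eqref{eq:system} in $\bG$ with the impact $P$ and the original data \eqref{eq:datab}. By Step 1 and Doob's inequality, the residuals of $(m,\ell)$ satisfy $\|r\|+\|e\|_*\le C(d+\delta_n)$. The mean field solution has zero residuals, because $\bF^0$-martingales are $\bG$-martingales. Proposition \ref{prop:key} gives the claim.
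\end{proof}

\subsection{Sharpness of the assumptions}

We first show that the decay of the kernel in Example \ref{ex:impacts} is the exact condition for uniqueness, as soon as one allows for a permanent component and for time-dependent liquidity.

\begin{prop}
Let $G:(0,T]\to[0,\infty)$ be continuous and integrable. The following are equivalent.
\begin{enumerate}[(i)]
\item $G$ is nonincreasing.
\item For all bounded measurable $a,a':[0,T]\to[0,\infty)$ and every population satisfying Assumption \ref{ass:pop}, the game with impact $P_t(m)=a_t(G*m)_t+a'_t\int_0^tm_s\,ds$ has at most one equilibrium.
\end{enumerate}
\end{prop}

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii). If (i) fails, there are $0<s_0<t_0<T$ with $G(s_0)<G(t_0)$. Choose $\epsilon>0$ so small that the intervals
\[
W_1=[T-t_0,T-t_0+\epsilon],\qquad W_2=[T-s_0,T-s_0+\epsilon],\qquad W_3=[T-\epsilon,T]
\]
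are disjoint and $\gamma:=\min_{[t_0-2\epsilon,t_0]}G-\max_{[s_0-2\epsilon,s_0]}G>0$. For $\delta\in(0,1)$, let $f$ take the values $1/\epsilon$, $-(1-\delta)/\epsilon$ and $-2\delta/\epsilon$ on $W_1$, $W_2$ and $W_3$, and the value $\delta/(2T)$ elsewhere. Put $v=\int_0^\cdot f_s\,ds$. If $\delta$ is small, then
\[
v\ge\delta\ \text{ on }W_2,\qquad G*f\ge\gamma-\frac{2\delta}\epsilon|G|_1>0\ \text{ on }W_3,\qquad v_T\le-\frac\delta2 .
\]
Set $a'=(2/v)\one_{W_2}$ and $a=(2/(G*f))\one_{W_3}$, so that $P(f)=2\cdot\one_{\{f<0\}}$. Take $X=0$, $Q_0=0$, and the deterministic quadratic costs $K=1/|f|$, $B=0$, $A=-1/v_T$. Then $Kf=1-P(f)$, so $y=f$ satisfies \eqref{eq:foc} with $p=P(f)$ and $\lambda=1$. Both $f$ and $0$ are equilibria.
\end{proof}

In Theorems \ref{thm:main} and \ref{thm:hetero}, the cost functions $k,\varphi,\chi$ are either public or known to the trader at time $0$. Our last result shows that some restriction of this kind is needed.

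\begin{prop}
Let $T=2$, let $\bF^0$ be trivial, and let $P$ be given by \eqref{eq:sqrt}. There is a population with quadratic costs, whose coefficients depend on a single private event revealed at time $1$, for which the game has at least two equilibria.
\end{prop}

\begin{proof}
Let $G(t)=t^{-\beta}$, $W=[\frac14,\frac34]$ and $a=\frac14\sqrt{G(2)}$. Fix $\rho\in(0,\frac13)$ with $3\rho|G|_1\le G(2)/4$. Choose a smooth $\iota$ supported in $(0,1)$ and so large on $W$ that
\[
|h(\iota_t+z)-h(\iota_t)|\le\rho a/2\qquad\text{for }t\in W,\ |z|\le|G|_1 .
\]
Let $m^0$ be given by \eqref{eq:abel}. Then $\tilde P(f)=P(m^0+f)-P(m^0)$ is a resilient impact. By Lemma \ref{lem:volterra} there is a deterministic $f$ such that, with $\tilde p=\tilde P(f)$,
\[
f=1\ \text{ on }W,\qquad f=\rho\tanh(\rho a-\tilde p)\ \text{ on }[0,1)\setminus W,\qquad f=-\rho(3-\rho)\ \text{ on }[1,2].
\]
As $|f|\le1$, the function $\tilde p$ is bounded, and $|\tilde p|\le\rho a/2$ on $W$. On $[1,2]$ we have $\iota=0$ and $G*f\ge G(2)/2-3\rho|G|_1\ge G(2)/4$, so $\tilde p\ge2a$ there.

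Let $\bF$ be generated by an event $S$ of probability $\rho$, revealed at time $1$. Put $y=f$ on $[0,1)$ and $y=-2\cdot\one_S-\rho\one_{S^c}$ on $[1,2]$, so that $\bar y=f$. On $S$, the integral $\int_0^2y_t\,dt$ equals a constant $-\varsigma\le-1$. With $A=(a/\varsigma)\one_S$, the martingale $\lambda_t=-\E[A\int_0^2y_s\,ds\,|\,\cF_t]$ equals $\rho a$ before time $1$ and $a\one_S$ afterwards. Define
\[
K=(\lambda-\tilde p)/y,
\]
read as $1/\rho$ where numerator and denominator vanish. By the above bounds on $\tilde p$, the process $K$ lies between two positive constants.

Finally take $Q_0=0$, $B=0$ and
\[
X=\lambda^0-Km^0-P(m^0),\qquad\lambda^0_t=-\E[A\,|\,\cF_t]\int_0^2m^0_s\,ds .
\]
Then $(m^0,\lambda^0)$ satisfies \eqref{eq:foc} with $p=P(m^0)$. Since $Ky=\lambda-\tilde p$, the pair $(m^0+y,\lambda^0+\lambda)$ satisfies \eqref{eq:foc} with $p=P(m^0+f)$. So $m^0$ and $m^0+y$ are distinct equilibria.
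\end{proof}

\begin{remark}
Two natural cases are left open. One is that of quadratic costs with constant but heterogeneous running penalties in the presence of public noise. The other is the constraint $Q_T=0$ in Theorem \ref{thm:main}, since the constant in Proposition \ref{prop:key} grows with the terminal penalty.
\end{remark}

\end{document}
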